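# Training Unbalanced Linear Networks: Sharp Thresholds for Non-Local Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Eftekhari (2020) showed that gradient flow trains a linear network with a one-neuron layer on whitened data, even from far away, if the initial end-to-end matrix is aligned with the target and the layers are exactly balanced. That work suspected that imbalance becomes harmless as the depth $N$ grows. We determine how much imbalance such a guarantee tolerates at large depth.

Take a target with a spectral gap and an aligned start whose norm is bounded above and below. The flow converges at a linear rate, independent of depth and widths, if the spectral norms of the layer imbalances sum to at most $c<1/2$. The same holds if each is at most $c/N$ with $c<e/4$.

Both constants are optimal for scalar-output networks whose other layers have at least two neurons. Above $1/2$, the end-to-end matrix can converge to zero although it starts at a bounded positive multiple of the target. Above $e/4$, training from such a start can take time exponential in $N$. For networks of constant width $r\ge2$, with the identity target and positive diagonal starts in a large fixed range, the tolerable total imbalance is of order $1/N$.

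## 1. Introduction and Overview

Let $X\in\mathbb R^{d_x\times m}$ and $Y\in\mathbb R^{d_y\times m}$ hold the samples and labels. Throughout, the data is whitened, $XX^\top=mI$, and $Z:=YX^\top/m$ is the target. A linear network has layers $W_j\in\mathbb R^{d_j\times d_{j-1}}$, $j=1,\dots,N$, with $d_0=d_x$, $d_N=d_y$ and smallest width $r:=\min_jd_j$. We write $W_{\mathbf N}=(W_1,\dots,W_N)$ and $W_{j:i}=W_j\cdots W_i$, and call $W=W_{N:1}$ the end-to-end matrix.

Up to an additive constant and a factor $m$, which we absorb into time, the training loss is $L=\frac12\|Z-W\|_F^2$. Its gradient flow is
$$\dot W_j=W_{N:j+1}^\top(Z-W)W_{j-1:1}^\top. \tag{1}$$

We use two known facts. First, flow (1) exists for all $t\ge0$ and converges to a stationary point of $L$ (Bah et al., 2022). Second, it conserves the *imbalances*
$$D_j:=W_{j+1}^\top W_{j+1}-W_jW_j^\top,\qquad 1\le j<N$$
(Arora et al., 2018; Du et al., 2018). With $\|\cdot\|$ the spectral norm, set
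$$\delta_j:=\|D_j\|,\qquad \Delta:=\sum_j\delta_j,\qquad \delta:=\max_j\delta_j.$$

The non-local convergence theorems of Eftekhari (2020) assume $r=1$ and $\Delta=0$. The last remark of Section 3 there leaves open whether an unbalanced flow avoids rank-degenerate limits, and suggests that depth removes any disadvantage of imbalance. We settle the worst-case form of this question.

- **Theorem 2.4** confirms the suggestion up to a threshold. For $r=1$ and large $N$, non-local convergence survives if $\Delta\le c<1/2$, or if $N\delta\le c<e/4$.

- **Theorem 3.5** shows that neither constant can be raised. Its examples have a scalar output and start at $W(0)=\lambda Z$, with $\lambda>0$ bounded by an absolute constant. In contrast, a two-layer network with a scalar output tolerates any imbalance (Proposition 3.6).

- **Theorem 4.1** shows that the constant tolerance does not extend to $r\ge2$. For width $r$ and target $I_r$, the threshold for $\Delta$ has order $1/N$.

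The failing initializations are finely tuned. They limit what can be guaranteed, and we make no claim about random initialization.

## 2. Convergence Below the Thresholds

Existing guarantees treat imbalance in two main ways. The first regards it as a small error. Arora et al. (2019) allow $\|D_j\|_F=O(N^{-3})$ for gradient descent, provided the initial loss is below that of every rank-deficient matrix. The second uses imbalance as the source of a convergence rate (Min et al., 2023; Al Mamun et al., 2026). This needs suitable sign or spectral conditions on the $D_j$. For scalar outputs, see also the small-initialization analyses of Elkabetz & Cohen (2021) and Marion & Chizat (2024). Here the $D_j$ have arbitrary signs, and the initial loss may far exceed that of the zero matrix.

Let $s_Z$ and $s_{Z,2}$ be the two largest singular values of $Z$, with $s_{Z,2}=0$ if $Z$ is a vector. Let $\gamma_Z=s_{Z,2}/s_Z$, and let $Z_1$ be the best rank-one approximation of $Z$.

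**Assumption 2.1.** We have $r=1$, $Z\neq0$ and $\gamma_Z<1$. For a constant $c>0$, one of the following holds:

(a) $\Delta\le c$ and $c<1/2$;

(b) $\delta\le c/N$ and $c<e/4$.

Fix $j_0$ with $d_{j_0}=1$, and suppose that $W\ne0$. Follow the signal outward from this neuron by setting $p_j=W_{j_0:j+1}^\top$ for $j\le j_0$ and $p_j=W_{j:j_0+1}$ for $j\ge j_0$. Let $\hat p_j=p_j/\|p_j\|$, and let $\Pi_j$ be the projection onto $p_j^\perp$. Then $W=p_Np_0^\top=suv^\top$, with $u=\hat p_N$, $v=\hat p_0$ and $s=\|W\|$.

Define the *gain* $\rho_j$ and the *leakage* $\ell_j$ of each layer by
$$(\rho_j,\ell_j)=\begin{cases}\big(\|p_{j-1}\|^2/\|p_j\|^2,\ \|\Pi_jW_j\|^2\big)& j\le j_0,\\ \big(\|p_j\|^2/\|p_{j-1}\|^2,\ \|W_j\Pi_{j-1}\|^2\big)& j>j_0.\end{cases}$$
Note that $\prod_j\rho_j=s^2$.

It is known that conservation forces the layers to be nearly rank-one and aligned when the imbalance is small relative to the weights (Ji & Telgarsky, 2019; Marion & Chizat, 2024). The next lemma is a version of that idea with the exact constants we need. It and its consequence are proved in Appendix A.

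**Lemma 2.2 (Gain and leakage).** *If $r=1$ and $W\neq0$, then for all $i,j$,*
$$\ell_j\le\Delta,\qquad \rho_i\le\rho_j+\Delta,\qquad s^2\le\prod_{l=0}^{N-1}(\rho_j+l\delta).$$

Below the thresholds, every gain exceeds every leakage. Perturbations transverse to the signal then decay geometrically from layer to layer.

**Lemma 2.3 (Rigid directions).** *Under Assumption 2.1, fix $0<s_-<s_+$. There are $g=g(c)>0$ and $N_0=N_0(c,s_-,s_+)$ such that, whenever $N\ge N_0$ and $s\in[s_-,s_+]$,*
$$c+g\le\rho_j\le2\ \text{ for all }j,\qquad \|\dot u\|,\|\dot v\|\le g^{-1/2}\|\dot W_{\mathbf N}\|,$$
*where $\|\dot W_{\mathbf N}\|^2=\sum_j\|\dot W_j\|_F^2=-\dot L$.*

All $N$ layers cooperate in changing $s$, so the flow corrects its scale before the directions have time to move. For $\alpha\in(\gamma_Z,1)$ and $\beta>1$, let
$$\mathcal S_{\alpha,\beta}:=\{suv^\top:\ \|u\|=\|v\|=1,\ u^\top Zv\ge\alpha s_Z,\ s_Z/\beta\le s\le\beta s_Z\}.$$
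The following result is proved in Appendix B.

**Theorem 2.4 (Convergence).** *Under Assumption 2.1, there are $N_0,C,\nu>0$, depending only on $(s_Z,\gamma_Z,\alpha,\beta,c)$, with the following property. If $N\ge N_0$ and $W(0)\in\mathcal S_{\alpha,\beta}$, then*
$$\|W(t)-Z_1\|_F^2\le Ce^{-\nu t}\qquad\text{for all }t\ge0.$$

We add two remarks.

① The theorem covers the starts in Theorem 4.4 of Eftekhari (2020). These satisfy $u^\top Z_1v>\alpha s_Z$ and $(\alpha-\gamma_Z)s_Z<s<\beta s_Z$, and the hypothesis of that theorem forces $\alpha>2N\gamma_Z$. They therefore lie in $\mathcal S_{\alpha',\beta'}$, with $\alpha'=\alpha-\gamma_Z>\gamma_Z$ and $\beta'=\max(\beta,1/\alpha')$.

② No null set of initializations is excluded, and the widths do not enter the constants.

## 3. Failure Above the Thresholds

Known obstructions have other causes. The unbalanced counterexample of Arora et al. (2019) relies on the instability of discrete steps. The scalar lower bounds of Shamir (2019) start from a product that is exponentially small or has the wrong sign. Our examples start in the direction of the target and run in continuous time.

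The plan is to make the end-to-end vector travel once around the origin on its way to the target. Shrinking the initialization removes this turn, so some intermediate initialization must run into the origin.

### 3.1 A cascade of shears

The transposition $W_j\mapsto W_{N+1-j}^\top$, $Z\mapsto Z^\top$ preserves flow (1), $\Delta$ and $\delta$. We may thus build a network with one input, two outputs and target $e_1\in\mathbb R^2$. Section 4 needs the target $I_2$, so we allow $Z\in\{e_1,I_2\}$ up to and including Lemma 3.3.

Let $b_k\in\mathbb R^2$ be the unit vector at angle $k\pi/4$. Set $a_k=b_{k-2}$ and $E_k=b_ka_k^\top$, so that $E_k^2=0$. For $\theta\in\mathbb R^{12}$, define
$$H(\theta)=(I+\theta_{12}E_{12})\cdots(I+\theta_1E_1),\qquad F(\theta)=\tfrac12\|H(\theta)Z-Z\|_F^2.$$
It is easier to design the trajectory backward in time, as an ascent.

**Lemma 3.1 (A full turn).** *There are $\eta\in(0,1)$ and $T>0$ such that the solution of*
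$$\theta_k'=\eta^k\,\partial_kF(\theta),\qquad\theta(0)=(\tfrac12,0,\dots,0), \tag{2}$$
*exists on $[0,T]$. Moreover, the continuous polar angle of $H(\theta)e_1$, which starts in $(0,\pi/4)$, exceeds $5\pi/2$ at time $T$.*

The proof is in Appendix C.

### 3.2 Simulating the cascade

We next realize (2) in an ordinary network, with all weights trained at the same rate. Let $Z^\circ=(I+E_1/2)Z$, and let $n=24q\le N-2$ for an integer $q$.

The first $M=N-n$ layers form the *base*. They have at most two rows and columns and satisfy, for some $\omega\in[1/2,1]$,
$$\omega^nW_{M:1}=Z^\circ,\qquad\|W_j\|\ge\tfrac12,\qquad\omega^n\prod_{j\le M}\|W_j\|\le2. \tag{3}$$

The last $n$ layers form the *head*, which consists of blocks $k=1,\dots,12$ of $2q$ layers each. In block $k$, put $\phi_{2i}=h_k\sin^2(\pi i/q)$ for $0\le i\le q$, and interpolate linearly at odd indices. The $i$th layer of the block is
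$$\omega\exp\big((\phi_i-\phi_{i-1})J_k\big),\qquad J_k=a_ka_k^\top-b_kb_k^\top.$$
Each block slowly stretches the plane and then undoes the stretch. Given $\Gamma\ge4\eta^{-12}$, the height $h_k\ge0$ is defined by
$$\omega^{-2}\sum_{i=1}^{2q}e^{2(\phi_i+\phi_{i-1})}=\Gamma N\eta^k. \tag{4}$$
A solution exists because the left side increases from at most $8q$ to infinity.

Set $h=\log(2\Gamma N/q)$ and assume that $q\ge2h$. At least $q/2$ terms in (4) are at least $e^{h_k}$, so $h_k\le h$. The first and second differences of $\sin^2$ now give the following properties.

- **(H1)** We have $|\phi_i-\phi_{i-1}|\le1$. The head consists of pairs of equal positive definite layers, and each pair has zero imbalance.
- **(H2)** Every imbalance within the head is $O(h/q^2)$. The first and last layers of each block equal $\omega I+O(h/q^2)$.

**Lemma 3.2 (Simulation).** *For every $\epsilon>0$ there is $\Gamma$, depending only on $\epsilon$, such that the following holds for every network above. Flow (1) through this network extends backward to time $-T/(\Gamma N)$. At time $-\tau/(\Gamma N)$, for $\tau\in[0,T]$,*
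$$\|W-H(\theta(\tau))Z\|\le\epsilon,\qquad\|\omega^nW_{M:1}-Z^\circ\|\le\epsilon.$$

The proof is in Appendix D.

### 3.3 From winding to failure

Let $w(t)$ be the first column of $W(t)$, and let $\mathcal B=\{W:\|W-Z\|_F<1\}$. The flow never leaves $\mathcal B$ after entering it, and $e_1^\top w>0$ on $\mathcal B$.

Call an initialization with $e_1^\top w(0)>0$ *regular* if $W(t)$ enters $\mathcal B$ and $w(t)$ never vanishes. The continuous angle of $w(t)$, started in $(-\pi/2,\pi/2)$, then ends in $2\pi l+(-\pi/2,\pi/2)$ for an integer $l$. We call $l$ the *winding number*. The next lemma is a standard shooting argument.

**Lemma 3.3 (Shooting).** *Suppose a continuous path of initializations with $e_1^\top w(0)>0$ joins two regular ones with different winding numbers. Then it contains an irregular initialization.*

*Proof.* Regularity and the winding number are determined by the trajectory up to any time at which it lies in $\mathcal B$. By continuous dependence, regularity is an open condition and the winding number is locally constant. An interval is connected, so the claim follows. ∎

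We also need a two-layer form of the known rank invariance of balanced flows (Bah et al., 2022).

**Lemma 3.4 (Balanced pairs).** *If $D_j=0$, the ranks of $W_j$ and $W_{j+1}$ are constant along (1).*

*Proof.* Let $G$ be the gradient of $L$ with respect to the product $W_{j+1}W_j$. Then $\dot W_{j+1}=-GW_j^\top$ and $\dot W_j^\top=-G^\top W_{j+1}$. For a fixed vector $x$, the pair $(W_{j+1}x,W_j^\top x)$ solves a homogeneous linear equation, so it vanishes always or never. Its two components have equal norms because $D_j=0$. ∎

Appendix E supplies two bases and completes the proof of our main result.

**Theorem 3.5 (Sharpness).** *There is an absolute constant $\beta_0$ with the following property. Let $d_N=1$, $d_0,\dots,d_{N-1}\ge2$ and $Z\ne0$, and let $N$ be sufficiently large in terms of $c$ and $s_Z$.*

*(a) If $c>1/2$, there is an initialization with $\Delta\le c$ and $W(0)=\lambda Z$, $\lambda\in[1,\beta_0]$, such that $W(t)\to0$.*

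*(b) If $c>e/4$, there is an initialization with $\delta\le c/N$ and $W(0)=\lambda Z$, $\lambda\in[1,\beta_0]$, such that*
$$\|W(t)-Z\|\ge\|Z\|\qquad\text{for all }t\in[0,e^{N/10}].$$

① These starts lie in $\mathcal S_{\alpha,\beta}$ for every $\alpha$ and every $\beta\ge\beta_0$. Stronger alignment therefore cannot raise the thresholds. We have not tried to make $\beta_0$ small.

② By continuous dependence, the training time in (a) is arbitrarily large on small neighborhoods of the example. Discarding a null set does not restore a uniform rate.

③ Each constant is the cost of passing from one neuron to two equally strong channels. Doing so in one step, from squared singular values $(1,0)$ to $(1/2,1/2)$, costs $1/2$. Doing so gradually, through $(c(2-x),cx)$ for $x\in[0,1]$, keeps the product of order one when $\int_0^1\log(c(2-x))\,dx=0$, that is, when $c=e/4$.

Depth is needed for this failure, as the following elementary result shows. It is proved in Appendix G. For one hidden neuron, Kunin et al. (2024) describe the basins of attraction in detail.

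**Proposition 3.6 (Two layers).** *If $N=2$, $d_y=1$ and $\langle W(0),Z\rangle>0$, then $W(t)\to Z$, whatever the imbalance.*

## 4. Networks Without a One-Neuron Layer

Eftekhari (2020) proposes the case $r=1$ as a building block for larger $r$. The simplest test is the target $I_r$ with a positive diagonal start. The balanced flow then splits into $r$ scalar problems, each perfectly aligned with its target. Even here, the tolerance for imbalance vanishes with depth.

Let $\mathcal D_\beta$ be the set of diagonal matrices with diagonal entries in $[1/\beta,\beta]$. The next theorem is proved in Appendix F.

**Theorem 4.1 (Tolerance of order $1/N$).** *Let all widths equal $r\ge2$, and let $Z=I_r$.*

*(a) There are absolute constants $\beta_1,C$ such that, for all large $N$, some initialization with $\Delta\le C/N$ and $W(0)\in\mathcal D_{\beta_1}$ has a singular limit $\lim_{t\to\infty}W(t)$.*

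*(b) For every $\beta>1$ there is $c=c(\beta,r)>0$ such that $\Delta\le c/N$ and $W(0)\in\mathcal D_\beta$ imply $W(t)\to Z$.*

Part (b) is a perturbation of the balanced flow, in the manner of Arora et al. (2019). Part (a) shows that this gives the optimal order in the present setting. For $r=1$, Theorem 2.4 allows a total imbalance larger by a factor of order $N$.

We leave open the behavior exactly at $1/2$ and $e/4$. We also do not know whether the exponential delay in Theorem 3.5(b) can be strengthened to non-convergence for every $c>e/4$.

## A. Proofs of Lemmas 2.2 and 2.3

**Lemma 2.2.** By transposition, we may assume that $j\le j_0$. Write $\Delta(i,l)=\delta_i+\dots+\delta_{l-1}$ for $i\le l$.

Since $W_j^\top p_j=p_{j-1}$, we have
$$W_j\Pi_{j-1}=\Pi_jW_j\Pi_{j-1}. \tag{5}$$
For $j<j_0$, the definition of $D_j$ and (5) give
$$\ell_j=\|\Pi_jW_jW_j^\top\Pi_j\|\le\|W_{j+1}\Pi_j\|^2+\delta_j\le\ell_{j+1}+\delta_j.$$
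As $\ell_{j_0}=0$, it follows that $\ell_j\le\Delta(j,j_0)\le\Delta$. Similarly, for $j<j_0$,
$$\rho_j=\|W_j^\top\hat p_j\|^2\ge\|W_{j+1}\hat p_j\|^2-\delta_j\ge(\hat p_{j+1}^\top W_{j+1}\hat p_j)^2-\delta_j=\rho_{j+1}-\delta_j. \tag{6}$$
We also have $\rho_i\le\|W_i\|^2\le\rho_i+\ell_i$ for all $i$, and $\|W_i\|^2$ and $\|W_l\|^2$ differ by at most $\Delta(i,l)$. There are three cases.

- If $j\le i\le j_0$, then $\rho_i\le\rho_j+\Delta(j,i)$ by (6).
- If $i>j_0$, then $\rho_i\le\|W_{j_0}\|^2+\Delta(j_0,i)\le\rho_j+\Delta(j,i)$, since $\|W_{j_0}\|^2=\rho_{j_0}$.
- If $i<j$, then $\rho_i\le\rho_j+\ell_j+\Delta(i,j)\le\rho_j+\Delta(i,N)$.

In each case $\rho_i\le\rho_j+\Delta$. Moreover, $\rho_i\le\rho_j+l_i\delta$, where $l_i=i-j$ for $i\ge j$ and $l_i=N-i$ for $i<j$. The $l_i$ are a permutation of $0,\dots,N-1$. Multiplying over $i$ proves the last claim. ∎

**Lemma 2.3.** In both cases of Assumption 2.1, $\ell_j\le\Delta\le c$. Since $\min_i\rho_i\le s^{2/N}$, we get $\rho_j\le s^{2/N}+c\le2$ for large $N$.

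In case (a), $\rho_j\ge s^{2/N}-c\ge c+g$ for large $N$, with $g=1/2-c$.

In case (b), Lemma 2.2 gives
$$\frac2N\log s\le\int_0^1\log(\rho_j+cx)\,dx.$$
Since $\int_0^1\log(c+cx)\,dx=\log(4c/e)<0$, we can choose $g>0$ with $\int_0^1\log(c+g+cx)\,dx<0$. The left side above tends to zero uniformly for $s\in[s_-,s_+]$. Hence $\rho_j\ge c+g$ for large $N$.

Finally,
$$\dot v=\frac{\Pi_0\dot p_0}{\|p_0\|}=\sum_{j\le j_0}\Pi_0W_{j-1:1}^\top\dot W_j^\top\frac{p_j}{\|p_0\|}.$$
By (5), $\|W_{j-1:1}\Pi_0\|^2\le c^{j-1}$. Also $\|p_j\|^2/\|p_0\|^2\le(c+g)^{-j}$. The Cauchy–Schwarz inequality and $\sum_{j\ge1}c^{j-1}(c+g)^{-j}=1/g$ give the bound on $\dot v$. The bound on $\dot u$ follows by transposition. ∎

## B. Proof of Theorem 2.4

Put $f=u^\top Zv$ and
$$\Phi:=\tfrac12\|Z\|_F^2-L=sf-\tfrac12s^2=\tfrac12f^2-\tfrac12(s-f)^2.$$
The function $\Phi$ is nondecreasing and lies in $[-\beta^2s_Z^2/2,\ s_Z^2/2]$. The total decrease of the loss is therefore at most $A:=(1+\beta^2)s_Z^2/2$. Since $\Phi\le ss_Z-s^2/2$, we also have $\Phi/s_Z\le s\le s_+:=(\beta+2)s_Z$. Set
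$$\xi=(\alpha-\gamma_Z)s_Z/3,\qquad s_-=\min\{\xi/\beta,\ \xi^2/(2s_Z)\},$$
so that $f(0)\ge s_{Z,2}+3\xi$.

**Two gradient bounds.** Suppose that $s\ge s_-$, so that Lemma 2.3 applies, and let $R=Z-W$. From (1), for every $j$,
$$\hat p_j^\top\dot W_j\hat p_{j-1}=s(f-s)/\sqrt{\rho_j}.$$
Consequently,
$$-\dot L\ge\tfrac12Ns^2(s-f)^2. \tag{7}$$
If $j_0>0$, then $\|\dot W_1\|_F^2=s^2\|R^\top u\|^2/\rho_1$. If $j_0<N$, then $\|\dot W_N\|_F^2=s^2\|Rv\|^2/\rho_N$. When $j_0=N$, the matrix $R$ is a row and $\|Rv\|\le\|R^\top u\|$. The case $j_0=0$ is symmetric. Thus in all cases
$$-\dot L\ge\tfrac14s^2\big(\|R^\top u\|^2+\|Rv\|^2\big). \tag{8}$$

**Correcting the scale.** Let $\tau$ be the first time at which
$$\Phi\ge\tfrac12(s_{Z,2}+\xi)^2\qquad\text{or}\qquad f\le s_{Z,2}+2\xi.$$
Before $\tau$, and as long as $W\ne0$, we have $(s-f)^2=f^2-2\Phi\ge3\xi^2$. So $s-f$ keeps its sign. If the sign is positive, then $s>f>\xi$. If it is negative, then $\Phi(0)\ge s(0)f(0)/2\ge\xi s_Z/\beta$, and hence $s\ge\xi/\beta$. In both cases $W$ cannot vanish, and $s\ge s_-$ up to time $\tau$.

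By (7), $\tau\le A/(Ns_-^2\xi^2)$. By Cauchy–Schwarz, the weights travel a length of at most $\sqrt{\tau A}$ during $[0,\tau]$. Lemma 2.3 yields
$$|f(\tau)-f(0)|\le2s_Z\sqrt{\tau A/g}<\xi$$
for large $N$. It is therefore the first alternative that holds at $\tau$.

**Linear convergence.** For $t\ge\tau$, monotonicity of $\Phi$ gives $f\ge s_{Z,2}+\xi$ and $s\ge s_-$. Let
$$\tilde Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad x=\frac1{\sqrt2}\binom uv,$$
so that $x^\top\tilde Zx=f$. No eigenvalue of $\tilde Z$ lies in $(s_{Z,2},s_Z)$. Hence $(\tilde Z-s_ZI)(\tilde Z-s_{Z,2}I)\succeq0$, which gives Temple's inequality
$$\|\tilde Zx\|^2-f^2\ge(s_Z-f)(f-s_{Z,2}).$$
It follows that
$$\|R^\top u\|^2+\|Rv\|^2=2\|\tilde Zx-sx\|^2\ge2(s-f)^2+2\xi(s_Z-f).$$

The excess loss is $\mathcal E=\frac12(s-f)^2+\frac12(s_Z^2-f^2)$, which is at most $\frac12(s-f)^2+s_Z(s_Z-f)$. By (8), $\dot{\mathcal E}\le-\nu\mathcal E$ with $\nu=s_-^2\xi/(2s_Z)$.

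Let $x_*$ be a unit top eigenvector of $\tilde Z$. Then
$$s_Z-f\ge(s_Z-s_{Z,2})\big(1-\langle x,x_*\rangle^2\big),\qquad|s-s_Z|\le|s-f|+(s_Z-f).$$
These bounds give $\|W-Z_1\|_F^2=O(\mathcal E)$ for $t\ge\tau$. Since $\tau\le1$ for large $N$ and $s\le s_+$ throughout, the theorem follows. ∎

## C. Proof of Lemma 3.1

We may replace $F$ by $\Psi=\log\|H(\theta)Z-Z\|_F$. This only changes time, because $F$ is positive initially and nondecreasing.

Fix $k$, and put $\sigma_i=1/\theta_i$ for $i<k$. Then $H=\theta_1\cdots\theta_{k-1}\,H_k$, where
$$H_k=(I+\theta_{12}E_{12})\cdots(I+\theta_kE_k)\,(\sigma_{k-1}I+E_{k-1})\cdots(\sigma_1I+E_1).$$
For positive $\theta_1,\dots,\theta_{k-1}$,
$$\Psi=\sum_{i<k}\log\theta_i+\psi_k,\qquad\psi_k=\log\|(H_k-\sigma_1\cdots\sigma_{k-1}I)Z\|_F.$$

Given $\Theta_k\ge1$, let $I_k=[-1/2,\Theta_k]$ for $k\ge2$, and let $I_1=[1/2,\Theta_1]$. Consider the compact segment on which $\sigma=0$, $\theta_k\in I_k$, and $\theta_l=0$ for $l>k$. We have $a_i^\top b_{i-1}=b_i^\top b_{i-1}=1/\sqrt2$ for every $i$. On this segment, for $k\ge2$,
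$$H_k=2^{-(k-2)/2}\big(b_{k-1}+\theta_kb_k/\sqrt2\big)a_1^\top,\qquad\psi_k=\tfrac12\log\big(1+\theta_k+\theta_k^2/2\big)+\text{const}.$$
For $k=1$, we have $H_1e_1=b_0+\theta_1b_1/\sqrt2$ and $\psi_1=\log\theta_1+\text{const}$.

In every case, $\psi_k$ is smooth near the segment, and $\partial\psi_k/\partial\theta_k>0$ and $b_k^\top H_ke_1>0$ on it. For $i<k$, we also have $\partial_i\Psi=\sigma_i-\sigma_i^2\,\partial\psi_k/\partial\sigma_i$. By compactness, there are $\epsilon_k\in(0,1/2)$ and $C_k$ such that, on
$$\mathcal C_k=\{\theta_i\ge1/\epsilon_k\ (i<k),\quad\theta_k\in I_k,\quad|\theta_l|\le\epsilon_k\ (l>k)\},$$
all partial derivatives of $\Psi$ are bounded by $C_k$ in absolute value, and
$$\partial_i\Psi>0\ \ (i<k),\qquad\partial_k\Psi\ge1/C_k,\qquad b_k^\top He_1>0.$$

Choose these constants in decreasing order of $k$, with $\Theta_{12}=1$ and $\Theta_k=\max_{l>k}1/\epsilon_l$. Then choose $\eta\in(0,1)$ so that
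$$\eta\sum_kC_k^2(\Theta_k+1)<\min_k\epsilon_k.$$

The trajectory starts in $\mathcal C_1$. While it lies in $\mathcal C_k$, the earlier coordinates increase, and $\theta_k$ reaches $\Theta_k$ within time $C_k(\Theta_k+1)\eta^{-k}$. Meanwhile each later coordinate moves by at most $C_k^2(\Theta_k+1)\eta$. By the choice of $\eta$, the trajectory stays in $\mathcal C_k$ until $\theta_k=\Theta_k$, and it then lies in $\mathcal C_{k+1}$. It thus reaches $\mathcal C_{12}$ in finite time.

Let $\varphi$ be the continuous angle of $He_1$. We claim that $|\varphi-k\pi/4|<\pi/2$ during stage $k$. This holds initially, and it persists during a stage because $b_k^\top He_1>0$. At the transition, $|\varphi-(k+1)\pi/4|<3\pi/4$, and $b_{k+1}^\top He_1>0$ improves this bound to $\pi/2$. For $k=12$, we obtain $\varphi>5\pi/2$. ∎

## D. Proof of Lemma 3.2

We first change variables. If $j$ is the $i$th layer of block $k$, set $Q_j=\exp(\phi_iJ_k)$, $\omega_j=\omega$ and $P_j=I$. For $0\le j\le M$, set $Q_j=I$. In the base, write the given layer as $\omega_jP_j$ with $\omega_j>0$ and $\|P_j\|=1$. Define variables $V_j$, which vanish initially, by
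$$W_j=\omega_jQ_j(P_j+V_j)Q_{j-1}^{-1}.$$
Then $W=\kappa(P_N+V_N)\cdots(P_1+V_1)$, where $\kappa=\prod_j\omega_j\le2$ by (3). With $G_j=\nabla_{V_j}L$ and $\tau=-\Gamma Nt$, flow (1) becomes
$$V_j'=\frac{1}{\Gamma N\omega_j^2}\,Q_j^{-2}G_jQ_{j-1}^2.$$

In block $k$, the map $G\mapsto Q_j^{-2}GQ_{j-1}^2$ has the orthonormal eigenvectors $b_ka_k^\top$, $a_kb_k^\top$, $a_ka_k^\top$ and $b_kb_k^\top$. The first is $E_k$, with eigenvalue $e^{2(\phi_i+\phi_{i-1})}$. The other eigenvalues are at most $e^2$, by (H1) and $\phi_i\ge0$.

Write $V_j=x_jE_k+U_j$ with $U_j\perp E_k$ in block $k$, and $V_j=U_j$ in the base. By (4),
$$x_j'=\pi_j\eta^k\langle G_j,E_k\rangle,\qquad\|U_j'\|_F\le\frac{30}{\Gamma N}\|G_j\|_F, \tag{9}$$
where the constants $\pi_j>0$ sum to one over each block. Set
$$\vartheta_k=\theta_k(0)+\sum_{j\in\text{block }k}x_j,\qquad x=\sum_j|x_j|,\qquad y=\sum_j\|U_j\|_F.$$
If all $U_j$ vanish, then $E_k^2=0$ gives $W=H(\vartheta)Z$, and hence $\langle G_j,E_k\rangle=\partial_kF(\vartheta)$.

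Let $K=1+\int_0^T\sum_k|\theta_k'|\,d\tau$. Consider the maximal initial subinterval of $[0,T]$ on which $x\le K$ and $y\le1$. There, every product of consecutive factors $P_j+V_j$ has norm at most $e^{K+1}$, and this remains true if some of the $U_j$ are set to zero. Removing the $U_j$ one at a time gives
$$\|W-H(\vartheta)Z\|\le Cy,\qquad|\langle G_j,E_k\rangle-\partial_kF(\vartheta)|\le Cy,\qquad\|\omega^nW_{M:1}-Z^\circ\|\le Cy.$$
We also have $\|G_j\|_F\le C$. Here $C$ depends only on $K$.

Summing (9) over $j$ yields $y=O(1/\Gamma)$ and $\vartheta_k'=\eta^k\partial_kF(\vartheta)+O(1/\Gamma)$. Grönwall's inequality gives $\vartheta-\theta=O(1/\Gamma)$. By (9) again,
$$x\le\int\sum_k\eta^k\big(|\partial_kF(\vartheta)|+Cy\big)\,d\tau\le K-1+O(1/\Gamma).$$
The implied constants do not depend on $N$, $q$ or the base. For large $\Gamma$, neither $x=K$ nor $y=1$ is reached. The subinterval is then all of $[0,T]$, and both claimed errors are $O(1/\Gamma)$. ∎

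## E. Proof of Theorem 3.5

**Reductions.** Rotating the input and padding the layers and target with zeros both preserve flow (1) and the $\delta_j$. Multiplying the target by $s_Z$ and every layer by $s_Z^{1/N}$ multiplies the $\delta_j$ by $s_Z^{2/N}=1+o(1)$, and speeds up time by the bounded factor $s_Z^{2-2/N}$. After transposition, it therefore suffices to treat one input and $Z=e_1\in\mathbb R^2$, with widths at most two.

Fix $\epsilon\le1/4$ small enough that every path starting at $Z^\circ$ and staying within $\epsilon$ of $H(\theta(\tau))Z$ avoids zero and has final angle above $5\pi/2$. Take $\Gamma$ from Lemma 3.2 and $q=\lceil N^{2/3}\rceil$. Then $n=o(N)$ and $h=O(\log N)$. By (H2), each imbalance in the head is $o(1/N)$.

**An irregular initialization.** Take any base satisfying (3), and run the flow backward from $Z^\circ\in\mathcal B$ until the angle of $W$ equals $2\pi$. At this point $W=\lambda_*e_1$, where
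$$0<\lambda_*\le\beta_0:=1+\max_{\tau\le T}\|H(\theta(\tau))\|.$$
The backward path has left $\mathcal B$ and cannot return, so $\lambda_*\ge2$. As an initialization, this network is regular with winding number $-1$.

Multiply all its layers by $(\lambda/\lambda_*)^{1/N}$, for $\lambda\in[1,\lambda_*]$. The end-to-end vector becomes $\lambda e_1$, and every $D_j$ is multiplied by a factor of at most one. At $\lambda=1$ the flow is stationary, with winding number zero. By Lemma 3.3, some $\lambda$ gives an irregular initialization. It remains to choose the base.

**Part (a).** Let $\hat z=Z^\circ/\|Z^\circ\|$. Take scalar layers $W_1=\dots=W_{M-1}=\zeta$, and let $W_M=\zeta\hat z$ and $\omega=\zeta/\sqrt2$. Here $\zeta>0$ is defined by $\zeta^N2^{-n/2}=\|Z^\circ\|$. Then $\zeta\to1$, and (3) holds for large $N$.

The base is balanced. At the junction with the head,
$$D_M=\zeta^2\big(\tfrac12I-\hat z\hat z^\top\big)+o(1).$$
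Hence $\Delta\le1/2+o(1)$.

Every layer is injective and has zero imbalance with a neighbor. By Lemma 3.4, all layers remain injective under the backward flow, the rescaling and the forward flow. Thus $W(t)$ never vanishes, and the irregular trajectory never enters $\mathcal B$.

Its limit is stationary, so $(Z-W)W_{N-1:1}^\top=0$ there. This is an outer product of two vectors, so $W=Z$ or $W=0$. The first option lies in $\mathcal B$ and is excluded.

**Part (b).** Let $x_j=(j-1)/(M-1)$, and take
$$W_1=\sqrt2\,\omega e_1,\qquad W_j=\omega\,\mathrm{diag}\big(\sqrt{2-x_j},\sqrt{x_j}\big)\quad(2\le j\le M).$$
Then replace $W_M=\omega I$ by $\omega$ times the rotation taking $e_1$ to $\hat z$. Define $\omega$ by
$$\omega^{2N}\prod_{j\le M}(2-x_j)=\|Z^\circ\|^2.$$
We obtain $\omega^2\to\exp(-\int_1^2\log x\,dx)=e/4$, and (3) holds for large $N$. Within the base,
$$D_j=\frac{\omega^2}{M-1}\,\mathrm{diag}(-1,1).$$
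All other imbalances are $o(1/N)$ by (H2). Thus $\delta\le(e/4+o(1))/N$, and $\Delta<0.7$ for large $N$.

If the irregular trajectory never enters $\mathcal B$, we are done. Otherwise $W(t_*)=0$ at some time $t_*$, and the trajectory lies outside $\mathcal B$ on $[0,t_*]$. We bound $t_*$ from below.

Let $\chi=\|W_1\|^2$. We have $\mathrm{tr}\,D_j=\|W_{j+1}\|_F^2-\|W_j\|_F^2$, and $\sum_j|\mathrm{tr}\,D_j|=o(1)$. Consequently, at all times,
$$\|W\|^2\le(\chi+o(1))^N. \tag{10}$$
In particular, $\chi(0)\ge1-o(1)$.

The transposed form of (6) reads $\rho_{j+1}\ge\rho_j-\delta_j$, and it only requires $W_{j:1}\ne0$. Since $\rho_1=\chi$, induction on $j$ shows that $W\ne0$ whenever $\chi>\Delta$. Hence $\chi(t_*)<0.7$, and $\chi$ must cross the interval $[0.7,0.8]$.

On this interval, (10) gives $\|W\|\le0.9^N$, and so
$$|\dot\chi|=2|\langle W,Z-W\rangle|\le4\cdot0.9^N.$$
Therefore $t_*\ge(10/9)^N/40$. Since $\log(10/9)>1/10$, this exceeds any fixed multiple of $e^{N/10}$ for large $N$. ∎

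## F. Proof of Theorem 4.1

A stationary point with invertible $W$ has invertible layers, and hence satisfies $W=Z$. We use this in both parts.

**Part (a).** It suffices to treat $r=2$, because appending a block $I_{r-2}$ to every layer preserves the flow.

Choose $\epsilon\le1/4$ as in Appendix E, now applied to the first column. Take it small enough that matrices within $\epsilon$ of $H(\theta(\tau))$ have determinant at least $1/2$, which is possible since $\det H=1$. Take $\Gamma$ from Lemma 3.2, $q=\lfloor N/48\rfloor$ and $\omega=1$. Then $h=O(1)$ and $M\ge N/2$.

By successive polar decompositions, the balanced $M$-layer factorizations of an invertible matrix $B$ are exactly
$$W_j=O_j(B^\top B)^{1/(2M)}O_{j-1}^\top,\qquad O_0=I,\quad O_M=B(B^\top B)^{-1/2}, \tag{11}$$
with $O_1,\dots,O_{M-1}$ orthogonal. Use one with $B=Z^\circ$ as the base. It satisfies (3), and $W_MW_M^\top=I+O(1/N)$. Together with (H2), this gives $\Delta=O(1/N)$.

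Run the flow backward, and write $W$ as a rotation by a continuous angle $\psi$ times a positive definite matrix. We may choose $\psi$ within $\pi/2$ of the continuous angle of the first column. Then $\psi$ starts below $2\pi$ and ends above $2\pi$.

Stop when $\psi=2\pi$. The end-to-end matrix is now a positive definite matrix $S$, and this initialization is regular with winding number $-1$. Its base is still balanced, with some product $B_*$. By Lemma 3.2, the norms of $S$, $B_*$ and their inverses are bounded by an absolute constant.

Keep the head and $O_1,\dots,O_{M-1}$ fixed, and replace $B_*$ in (11) by $B_*S^{-\lambda}$, for $\lambda\in[0,1]$. The end-to-end matrix becomes $S^{1-\lambda}$, which is positive definite. Among the imbalances, only $D_M$ changes. It changes by $O(1/N)$, because $W_MW_M^\top=(BB^\top)^{1/M}$.

At $\lambda=1$ the winding number is zero, so some $\lambda$ is irregular by Lemma 3.3. Its layers stay invertible by Lemma 3.4. Hence its trajectory never enters $\mathcal B$, and its limit is singular.

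Finally, the change $W_1\mapsto W_1O$, $W_N\mapsto O^\top W_N$ diagonalizes $W(0)$ for a suitable orthogonal $O$. It preserves the target, the flow and the imbalances.

**Part (b).** All implied constants depend only on $\beta$ and $r$. Monotonicity of the loss gives $\|W\|=O(1)$. Let $\mu=\max_j\|W_j\|^2$. We claim that
$$\|W_{j:1}^\top W_{j:1}-(W_1^\top W_1)^j\|\le j\mu^{j-1}\Delta. \tag{12}$$
To see this, set $Y_i=W_{i:1}^\top(W_iW_i^\top)^{j-i}W_{i:1}$ for $1\le i\le j$. Then $Y_{i+1}=W_{i:1}^\top(W_{i+1}^\top W_{i+1})^{j-i}W_{i:1}$, so $\|Y_{i+1}-Y_i\|\le j\mu^{j-1}\delta_i$. Summing over $i$ gives (12).

Take $c\le1/4$. If $\mu\ge1$, then (12) with $j=N$ yields
$$(1-c)\mu^N\le(\mu-\Delta)^N\le\|W\|^2+c\mu^N.$$
Thus $\max(1,\mu)^N=O(1)$, and the error in (12) is $O(c)$.

The maps $P\mapsto P^a$, $a\in[0,1]$, are uniformly Lipschitz on positive definite matrices bounded away from singularity. Apply (12) at $N$ and at $j$. For small $c$, and as long as $\sigma_{\min}(W)\ge1/(2\beta)$, we obtain $W_{j:1}^\top W_{j:1}=(W^\top W)^{j/N}+O(c)$. The transposed statement holds as well, so
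$$\frac1N\dot W=\frac1N\sum_{j=1}^N(WW^\top)^{\frac{N-j}N}(Z-W)(W^\top W)^{\frac{j-1}N}+O(c).$$

The main term is Lipschitz on this region, uniformly in $N$. Without the error term, $W$ stays diagonal, and each entry solves $s'=s^{2-2/N}(1-s)$ in the time $Nt$. The entries stay in $[1/\beta,\beta]$ and approach one at exponential rate at least $\beta^{-2}$. That solution satisfies $\|W-Z\|_F\le1/2$ by rescaled time $\beta^2\log(2\sqrt r\beta)$.

For small $c$, Grönwall's inequality keeps the true solution in the region until then, and places it in $\{\|W-Z\|_F<1\}$. By monotonicity of the loss, its limit lies in this set. The limit is therefore invertible and equals $Z$. ∎

## G. Proof of Proposition 3.6

Let $p=W_2^\top$ and $y=W_1Z^\top$, so that $p^\top y=\langle W,Z\rangle$. Flow (1) gives
$$\dot p=y+(D_1-\|p\|^2I)p,\qquad\dot y=(\|Z\|^2-p^\top y)\,p.$$
A stationary point with $W\ne Z$ has $p=0$ and $y=0$. Suppose that the flow converges to one.

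Since $p^\top y$ starts positive and tends to zero, there is a time $t_0$ with $p^\top y>0$ at $t_0$ and $p^\top y\le\|Z\|^2$ afterwards. In an orthonormal eigenbasis of $D_1$, some coordinate satisfies $p_iy_i>0$ at $t_0$. After a sign change, both $p_i$ and $y_i$ are positive.

From then on, $y_i$ is nondecreasing while $p_i\ge0$. Also $p_i$ cannot reach zero, because there $\dot p_i=y_i>0$. Hence $y_i(t)\ge y_i(t_0)>0$ for all $t\ge t_0$, which contradicts $y\to0$. ∎
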